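# Limits of Bootstrap and Confidence Analysis for the Empirical Wasserstein Distance in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a sample can reveal its own error $W_1(\mu_n,\mu)$ in the 1-Wasserstein distance. Let $d\ge3$, and let $\mu$ have a density in a sufficiently large $s$-Hölder ball on $[0,1]^d$. The density may vanish, subject to a flatness condition when $s>1$. We prove that the minimax error for estimating $W_1(\mu_n,\mu)$ is
$$\max\{n^{-(s+1)/(s+d)},\,n^{-1/2}\}$$
up to logarithmic factors. For $s<d-2$, the first term exceeds the fluctuations of $W_1(\mu_n,\mu)$. In that range, the minimax Kolmogorov risk for estimating its distribution tends to $1/2$, a value attained by ignoring the data, and every bootstrap is inconsistent at some fixed density in the class. The rate is attained by a smoothed bootstrap for $d=3$ and by held-out Kantorovich potentials for $d\ge4$.

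## 1. Introduction

*The Wasserstein distance* is widely used to compare data with a distribution. Confidence statements in this distance depend on the *sampling error* $W_1(\mu_n,\mu)$ between the empirical measure and the unknown population. In dimension $d\ge3$, this error is typically of order $n^{-1/d}$, while its fluctuations are at most of order $n^{-1/2}$.

Imaizumi, Ota and Hamaguchi (2019) proposed to estimate the distribution of the sampling error by a multiplier bootstrap over neural networks. Their Theorem 2 states consistency in the Kolmogorov distance under an anti-concentration assumption. It is natural to ask whether a different network, scaling or resampling scheme could remove that assumption, and what accuracy is possible at best.

In this study, we answer these questions over Hölder classes. The obstacle is the *location* of the distribution. Regions of low density can hide structure that no test detects, and this structure can move the mean of $W_1(\mu_n,\mu)$ by much more than its standard deviation.

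Our contributions are as follows. All of them concern $d\ge3$ and the class $\mathcal F$ defined in Section 2.1.

- **(i)** We prove a lower bound of order $n^{-(s+1)/(s+d)}$, up to logarithms, for every estimator of the mean sampling error.
- **(ii)** We construct estimators that use the smoothness parameters and give the minimax rate for $W_1(\mu_n,\mu)$, up to logarithms, for every $s>0$. The exponent reaches $1/2$ exactly at $s=d-2$.
- **(iii)** For $s<d-2$, we show that no procedure is consistent in the Kolmogorov distance at every density, and we find the optimal length of confidence intervals up to logarithms.

### 1.1. Notation

We write $|x|$ for the Euclidean norm, $|Q|$ for volume, and $\langle u,\xi\rangle=\int u\,d\xi$. Densities are identified with measures. Constants $c,C>0$ may depend on $(d,s,B)$, and $n$ is sufficiently large. The notation $a\lesssim b$ means $a\le C(\log n)^Cb$. Maximizers are chosen measurably. All proofs are in the appendix.

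## 2. Preparation

Let $\mathcal X=[0,1]^d$ with $d\ge3$. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_m$ be the empirical measure of the first $m$ observations. Put
$$W_n=W_1(\mu_n,\mu),\qquad \theta_n(\mu)=\mathbb E W_n,\qquad \varepsilon_n=n^{-(s+1)/(s+d)}.$$

**Problem Formulation:** We study the risk
$$\mathcal R_n=\inf_{\widehat T}\sup_{\mu\in\mathcal F}\mathbb E|\widehat T-W_n|,$$
where $\widehat T$ is any function of the sample. We also study estimators $\widehat L$ of the law $L_n(\mu)$ of $W_n$. Such an estimator is any probability measure on $\mathbb R$ computed from the sample, so every bootstrap is included.

### 2.1. Dual Form and Function Class

**Dual form:** Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions on $\mathcal X$. For a signed measure $\xi$, set
$$\|\xi\|_*=\sup\{\langle\phi,\xi\rangle:\phi\in\mathrm{Lip},\ \phi(0)=0\}.$$
Kantorovich–Rubinstein duality gives $W_1(\mu,\nu)=\|\mu-\nu\|_*$.

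**Hölder densities:** Let $s>0$ and $\underline s=\lceil s\rceil-1$. The class $\mathcal F=\mathcal F(s,B)$ consists of probability densities $f\in C^{\underline s}(\mathcal X)$ with $f\le B$ and
$$
|\partial^\alpha f(x)-\partial^\alpha f(y)|\le B|x-y|^{s-\underline s}\quad(|\alpha|=\underline s),\qquad
|\partial^\alpha f|\le Bf^{1-|\alpha|/s}\quad(1\le|\alpha|\le\underline s).
$$
The last condition is the flatness condition of Ray and Schmidt-Hieber (2017). It is void for $s\le1$, and it holds for some $B$ whenever a Hölder density is bounded away from zero. Throughout, $B\ge B_0(d,s)$, the constant of Lemma 7. Our lower bounds also apply to every larger class, including Hölder balls without flatness.

### 2.2. Related Work and Difficulty of the Problem

**Distributional approximation:** Sommerfeld and Munk (2018) treat finite spaces. The limit theorem of del Barrio and Loubes (2019) for the quadratic cost is centered at the unknown expectation. Papp and Sherlock (2022) study bias reduction and variance estimation for that cost. Under a specified null hypothesis, the law of $W_n$ can be simulated (Hallin et al., 2021).

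**Bounds on the sampling error:** Worst-case moment and quantile bounds are given by Fournier and Guillin (2015) and Cohen et al. (2019). The moment bound locates $W_n$ within $O(n^{-1/d})$. Alternatively, one can replace $\mu$ by an optimal density estimator. The triangle inequality then gives the error $n^{-(s+1)/(2s+d)}$ (see Niles-Weed and Berthet, 2022). Our rate is polynomially faster than both. Estimating a realized loss has been studied in regression by Cai and Guo (2018).

**Lower bounds for distances:** The closest lower bounds concern the distance between two *populations* (Liang, 2019; Niles-Weed and Rigollet, 2022; Kato and Wang, 2026; Leung et al., 2026). We use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Leung et al. perturb pairs of atoms, find a cube of approximate subgradients, and use priors of the same type as ours. Bumps holding few observations also govern entropy estimation (Han et al., 2020).

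**Difficulty:** Here one argument of the distance is the sample itself. A local perturbation therefore interacts with a global random matching, whose transport lines may pass through the perturbed region and cancel its effect. The upper bound faces a related problem, because the estimator has to be more accurate than any estimate of $\mu$. We know of no earlier determination of $\mathcal R_n$.

## 3. Minimax Rate of the Sampling Error

We first state the main result. We then give the lower bound (Theorem 2) and the algorithm (Theorem 3).

**Theorem 1 (Minimax rate).** *Let $d\ge3$, $s>0$ and $B\ge B_0(d,s)$. For all large $n$,*
$$(\log n)^{-C}\le\frac{\mathcal R_n}{\max\{n^{-(s+1)/(s+d)},\,n^{-1/2}\}}\le(\log n)^C .$$
*For $s\le d-2$, the same bounds hold for estimating $\theta_n(\mu)$ in absolute error, and for estimating $L_n(\mu)$ in the 1-Wasserstein distance on $\mathbb R$.*

### 3.1. Lower Bound Theory

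The construction has three steps: (i) placing pairs of atoms in general position, (ii) finding many nearly optimal potentials, and (iii) matching moments.

Fix a probability measure $\lambda$ and a cube $\mathcal C\subset\mathcal X$ such that
$$|w-x|+|x-w'|\ge|w-w'|+4\operatorname{diam}\mathcal C\qquad(w,w'\in\operatorname{supp}\lambda,\ x\in\mathcal C).\tag{1}$$
Any sufficiently small cube centered outside the convex hull of $\operatorname{supp}\lambda$ satisfies (1). Constants in this construction may depend on $\mathcal C$.

**Step (i). Pairs in general position:** We keep nearby triples of points away from collinearity.

**Lemma 1.** *Let $R\ge2$ and $\kappa=c_dR^{-4d-3}$. For small $h$, there are $M\asymp h^{-d}$ points $z_i\in\mathcal C$, at distance at least $h$ from each other and from $\partial\mathcal C$, such that*
$$|z_i-z_j|+|z_j-z_k|\ge|z_i-z_k|+\kappa h$$
*whenever $j\notin\{i,k\}$ and $|z_i-z_j|,|z_j-z_k|\le Rh$.*

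We choose
$$K=\lceil\log n\rceil,\quad R=K^7,\quad b=n^{-1/(s+d)},\quad D=K^6b,\quad h=8D/\kappa,\quad \eta=b/h .$$
Let $x_i^\pm=z_i\pm(D/2)e_1$. For $\vartheta\in[-1,1]^M$, define
$$\mu^\vartheta=\Big(1-\frac{2M}n\Big)\lambda+\frac1n\sum_{i=1}^M\big\{(1+\vartheta_i)\delta_{x_i^+}+(1-\vartheta_i)\delta_{x_i^-}\big\}.$$
Note that $M/n\to0$. Let $\widetilde\mu^\vartheta$ be obtained by replacing each displayed atom by a smooth bump of radius $b$, as in Lemma 7.

**Step (ii). Free pairs:** Given a sample from $\mu^\vartheta$, call the pair $i$ *free* if each of $x_i^+,x_i^-$ is observed exactly once. Let $I$ be the set of free pairs. The measure $\xi=\mu^0-\mu_n$ vanishes on them. The next lemma shows that a nearly optimal potential can be tilted on all free pairs independently.

**Lemma 2.** *There is a function $\psi$ on $\operatorname{supp}\mu^0$, depending only on the sample, with the following properties.*

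1. *For $i\in I$, we have $\psi(x_i^+)=\psi(x_i^-)$.*
2. *For every $\sigma\in\{-1,1\}^I$, adding $\pm\sigma_iD/2$ at $x_i^\pm$ for all $i\in I$ gives a 1-Lipschitz function.*
3. *We have $\langle\psi,\xi\rangle\ge\|\xi\|_*-\eta\,\big\|\xi|_{\mathcal C}\big\|_*-C|\xi(\mathcal C)|$.*

**Step (iii). Moment matching:** By Lemma 2, each free pair contributes $D|\vartheta_i|/n$ to the sampling error. The distribution of the data, however, depends essentially only on $K$ moments of the prior on $\vartheta_i$. This leads to the lower bound.

**Theorem 2 (Lower bound).** *Let $d\ge3$ and $s>0$. There is $C_0=C_0(d)$ such that the following hold with $\omega_n=\varepsilon_n(\log n)^{-C_0}$ and $J_n(\mu)=[\theta_n(\mu)-\omega_n,\theta_n(\mu)+\omega_n]$.*

*(a) $\sup_{\widehat L}\inf_{\mu\in\mathcal F}\mathbb E\,\widehat L(J_n(\mu))\to0$.*

*(b) For every sequence $(\widehat L_n)$, there is a fixed $\mu\in\mathcal F$ with $\liminf_n\mathbb E\,\widehat L_n(J_n(\mu))=0$.*

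The other term in Theorem 1 comes from a two-point argument.

**Lemma 3.** *For every $s>0$, we have $\mathcal R_n\ge cn^{-1/2}$.*

### 3.2. Algorithm: Held-Out Potentials

Assume $s\le d-2$. Let $r=2^{-J}$ be the smallest dyadic number with $nr^{s+d}\ge\log^2n$, and put $\varepsilon=r^{s+1}$. Then $n^{-1/2}\le\varepsilon\lesssim\varepsilon_n$.

**Step (i). Pilot estimator:** We use piecewise polynomial projections (Alpert, 1993). Let $P_0$ be the $L^2$ projection onto constants. For $j\ge1$, let $P_j$ project onto functions that are polynomials of degree at most $\underline s$ on each dyadic cube of side $2^{-j}$. For such a cube $Q$, with $j\ge0$, write $\ell_Q=2^{-j}$ and $\Delta_Q=1_Q(P_{j+1}-P_j)$. These are mutually orthogonal projections, and their kernels let them act on measures.

Let $\mathcal Q$ be the set of dyadic cubes with $\ell_Q>r$. Put $n_1=\lceil n/2\rceil$, and take $A$ from Lemma 8. Define
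$$\widehat f=1+\sum_{Q\in\mathcal Q}\Delta_Q\mu_{n_1}\,\mathbf 1\{\|\Delta_Q\mu_{n_1}\|_\infty\le2A\ell_Q^s\},$$
$$\mathcal G=\{Q\in\mathcal Q:\mu_{n_1}(Q)\ge(3A+1)\ell_Q^s|Q|\},\qquad \Pi=\sum_{Q\in\mathcal G}\Delta_Q .$$
Thus $\widehat f$ is bounded and has integral one. Like the estimator of Patschkowski and Rohde (2016), it is more accurate where the density is small.

For the analysis, set
$$\tau_Q=\frac{\mu(Q)}{|Q|}+\ell_Q^s,\qquad \mathsf a_Q(u)=\frac1{|Q|}\int_Q|\nabla u|,\qquad
\|u\|_{\mathcal G}^2=n^{-1/d}\sum_{Q\in\mathcal G}|Q|\,\tau_Q^{1-1/d}\,\mathsf a_Q(u)^2 .$$
The next two lemmas hold on an event $\mathcal E$ of probability at least $1-n^{-2}$, defined in Appendix A.

**Lemma 4 (Pilot error).** *Let $d\ge4$. On $\mathcal E$, every 2-Lipschitz function $u$ satisfies*
$$|\langle u-\Pi u,\widehat f-f\rangle|\lesssim\varepsilon,\qquad
|\langle\Pi u,\widehat f-f\rangle|\lesssim\sqrt\varepsilon\,\|u\|_{\mathcal G},\qquad
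\int(\Pi u)^2d\mu\lesssim n^{1/d}\|u\|_{\mathcal G}^2 .$$

**Step (ii). Curvature of the dual problem:** Define the duality gap
$$\Gamma_m(\psi)=W_1(\mu_m,\mu)-\langle\psi,\mu-\mu_m\rangle.$$
Although the dual objective is linear, this gap controls a squared distance to an optimizer. The proof bounds from below the transport density of Evans and Gangbo (1999).

**Lemma 5 (Curvature).** *For each $m\le n$ there is $\phi_m\in\mathrm{Lip}$ with $\Gamma_m(\phi_m)=0$ such that, almost surely on $\mathcal E$,*
$$\|\psi-\phi_m\|_{\mathcal G}^2\lesssim\Gamma_m(\psi)+n^{-1}\qquad\text{for all }\psi\in\mathrm{Lip}.$$

**Step (iii). Held-out evaluation:** By Lemmas 4 and 5, a potential fitted against $\widehat f$ is nearly optimal for $\mu$. It remains to estimate its integral under $\mu$. Held-out dual objectives are used for model selection by Vacher and Vialard (2021). Here a single split would change the sample size, and hence the target. We therefore telescope over shrinking held-out sets, as in multilevel Monte Carlo (Giles, 2008).

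**Algorithm 1 ($d\ge4$).**

1. Let $L$ be the largest integer with $2^{-L}\ge n^{1/d}\varepsilon$, and set $\psi_0=0$.
2. For $k=1,\dots,L$, put $m_k=\lfloor n2^{-k}\rfloor$ and $n_k=n-m_k$. Let $\nu_k$ be the empirical measure of the last $m_k$ observations.
3. Let $\psi_k$ maximize $\langle\psi,\widehat f-\mu_{n_k}\rangle$ over $\psi\in\mathrm{Lip}$ with $\psi(0)=0$.
4. Output
$$\widehat T=\langle\psi_L,\widehat f-\mu_n\rangle+\sum_{k=1}^L\langle\Pi(\psi_k-\psi_{k-1}),\,\nu_k-\widehat f\rangle .$$

For $d=3$, we use a smoothed bootstrap instead. For integrable $g\ge0$, let $\mathcal N_g$ be a Poisson process with intensity $ng$, and put $\Theta(g)=\mathbb E\|\mathcal N_g/n-g\|_*$. The estimator is $\widehat T=\Theta(\widehat f_+)$.

**Theorem 3 (Upper bound).** *For $d\ge3$ and $0<s\le d-2$, these estimators satisfy $\sup_{\mu\in\mathcal F}\mathbb E|\widehat T-W_n|\lesssim\varepsilon_n$.*

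## 4. Applications to Bootstrap and Confidence Analysis

**Bootstrap consistency:** Let $d_K$ denote the Kolmogorov distance on $\mathbb R$.

**Corollary 1.** *Let $d\ge3$ and $0<s<d-2$. Then*
$$\inf_{\widehat L}\sup_{\mu\in\mathcal F}\mathbb E\,d_K(\widehat L,L_n(\mu))\to\tfrac12 .$$
*For every sequence $(\widehat L_n)$, there is a fixed $\mu\in\mathcal F$ with $\limsup_n\mathbb E\,d_K(\widehat L_n,L_n(\mu))\ge\frac12$.*

**Remark 1.** The distance $d_K$ is invariant under a common rescaling. Hence no algorithm satisfies the conclusion of Theorem 2 of Imaizumi et al. (2019) for all $\mu\in\mathcal F$ when $s<d-2$.

That theorem assumes anti-concentration of $\sqrt{n/S}\,W_n$, where the network size $S$ tends to infinity. By Lemma 6, this variable has variance at most $d/(2S)$. The assumption therefore holds for no $\mu$ with a constant uniform in $n$ and in the location, which is how their proof uses it.

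**Confidence intervals:** The same rate governs intervals for the sampling error.

**Corollary 2.** *Let $d\ge3$, $s>0$ and $\alpha\in(0,1)$. There is an interval of length $\lesssim\alpha^{-1}\max\{\varepsilon_n,n^{-1/2}\}$ that contains $W_n$ with probability at least $1-\alpha$ for all $\mu\in\mathcal F$. If $s<d-2$, every interval with this coverage has, for some $\mu\in\mathcal F$, length at least $\omega_n$ with probability at least $1-\alpha-o(1)$.*

These results concern an unknown $\mu$. They do not affect tests calibrated by simulating a specified null or by permuting two samples.

## 5. Conclusion

We found the minimax exponent for the sampling error over $\mathcal F$ for all $d\ge3$ and $s>0$. Below the smoothness $d-2$, its distribution cannot be estimated consistently at every density.

The logarithmic factors in our bounds do not match. The estimators use $s$ and $B$, and their analysis uses flatness when $s>1$. The hard densities vanish on part of the cube, so the rate for densities bounded away from zero is left open. We also leave open Kolmogorov consistency for $s\ge d-2$.

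## Appendix A. Supportive Results

**Lemma 6.** *Let $\mu,\nu$ be probability measures on $\mathcal X$.*

*(a) $\theta_n(\mu)\le Cn^{-1/d}$, and $\theta_n(\mu)$ is nonincreasing in $n$.*

*(b) $\operatorname{Var}W_n\le d/(2n)$, and $|\theta_n(\mu)-\theta_n(\nu)|\le2W_1(\mu,\nu)$.*

*(c) Let $N$ be a random nonnegative integer with mean $w$ and variance at most $w$, independent of an i.i.d. sequence $Y_i\sim\nu$. If $w'\ge\max(w,1)$, then $\mathbb E\|\sum_{i\le N}\delta_{Y_i}-w\nu\|_*\le C(w')^{1-1/d}$.*

*Proof.* The bound in (a) is Theorem 1 of Fournier and Guillin (2015). Monotonicity follows from convexity, since $\mu_{n+1}$ is the average of its leave-one-out measures.

Changing one observation changes $W_n$ by at most $\sqrt d/n$, so the Efron–Stein inequality gives the variance bound. Coupling the two samples optimally gives the second claim in (b).

For (c), condition on $N$ and apply (a). This gives the bound $C\,\mathbb EN^{1-1/d}+\sqrt d\,\mathbb E|N-w|$. ∎

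Let $\chi$ be the probability density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball. A *bump* of mass $w$ and radius $a\le1$ is a translate of $wa^{-d}\chi(\cdot/a)$.

**Lemma 7.** *There is $B_0(d,s)$ with the following property. Suppose a probability density is a sum of disjointly supported bumps, each satisfying $w\le(100a)^{s+d}$. If the sum is infinite, suppose the radii tend to zero. Then the density belongs to $\mathcal F(s,B_0)$.*

*Proof.* Each derivative of $\chi$ is $\chi$ times a rational function with poles on the unit sphere. Hence $|\partial^\alpha\chi|\le C\chi^{1-|\alpha|/s}$ for $1\le|\alpha|<s$.

A bump is a translate of $c'a^s\chi(\cdot/a)$ with $c'\le100^{s+d}$. By scaling, it satisfies the three bounds defining $\mathcal F$ with a constant depending only on $(d,s)$. Summing disjoint bumps preserves the pointwise bounds and at most doubles the Hölder constant. An infinite sum converges in $C^{\underline s}$, because its derivatives of order $j\le\underline s$ are $O(a^{s-j})$ on a bump of radius $a$. ∎

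**Lemma 8.** *There is $A=A(d,s,B)\ge1$ such that every $f\in\mathcal F$ and every dyadic cube $Q$ satisfy*
$$\sup_Qf\le2\inf_Qf+A\ell_Q^s,\qquad\|\Delta_Qf\|_\infty\le A\ell_Q^s,\qquad\|f-P_Jf\|_\infty\le Ar^s .$$
*For Lipschitz $u$, we have $\|\Delta_Qu\|_\infty\le C\ell_Q\mathsf a_Q(u)$ and $\|u-P_Ju\|_\infty\le Cr\|\nabla u\|_\infty$.*

*Proof.* For $x,y\in Q$, Taylor's formula and flatness give
$$f(y)\le f(x)+C\sum_{1\le j\le\underline s}f(x)^{1-j/s}\ell_Q^j+C\ell_Q^s.$$
Young's inequality yields the first bound.

The kernel of $\Delta_Q$ is supported on $Q\times Q$ and bounded by $C/|Q|$. The operator annihilates constants, and also polynomials of degree at most $\underline s$ if $Q\ne\mathcal X$. The remaining bounds follow from Taylor approximation, the bound $f\le B$, and the $L^1$ Poincaré inequality on $Q$. ∎

**The event $\mathcal E$.** There are at most $Cn$ cubes in $\mathcal Q$, and each has $n\tau_Q|Q|\ge\log^2n$. Apply Bernstein's inequality to $1_Q$ and to a basis of the range of $\Delta_Q$. With probability at least $1-n^{-2}$, all $Q\in\mathcal Q$ satisfy
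$$\|\Delta_Q(\mu_{n_1}-\mu)\|_\infty\le C\sqrt{\frac{\tau_Q\log n}{n|Q|}},\qquad
|\mu_{n_1}(Q)-\mu(Q)|\le\frac{\tau_Q|Q|}2,\qquad \mu_n(Q)\le2\tau_Q|Q| .$$
This is the event $\mathcal E$. On it, the definition of $\mathcal G$ and Lemma 8 give
$$\tau_Q\le C\ell_Q^s\quad(Q\notin\mathcal G),\qquad c\tau_Q\le f\le C\tau_Q\ \text{ on }Q\quad(Q\in\mathcal G).\tag{2}$$
We also have
$$e_Q:=\|\Delta_Q(\widehat f-f)\|_\infty\lesssim\min\Big\{\ell_Q^s,\ \sqrt{\tau_Q/(n\ell_Q^d)}\Big\}.\tag{3}$$
Indeed, if the term for $Q$ is kept in $\widehat f$, its error equals the sampling noise and is at most $3A\ell_Q^s$. If it is discarded, its error is at most $A\ell_Q^s$, and the noise exceeds that amount.

**Lemma 9.** *Let $g=\sum_jg_j$ be a finite sum of nonnegative integrable functions. Suppose $g\le g'\le\sum_j(1+\eta_j)g_j+g''$, with $\eta_j\ge0$ and integrable $g''\ge0$. Then*
$$0\le\Theta(g')-\Theta(g)\le\sum_j\eta_j\Theta(g_j)+\Theta(g'').$$

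*Proof.* Write $\xi_g=\mathcal N_g/n-g$. Increasing $g$ adds an independent centered term to $\xi_g$. Thus $\Theta$ is increasing by Jensen's inequality, and it is subadditive by the triangle inequality.

Take independent processes $\mathcal N_{(1+\eta_j)g_j}$. Obtain $\mathcal N_{g_j}$ by retaining each point with probability $1/(1+\eta_j)$. Conditionally on the original processes, $(1+\eta_j)\xi_{g_j}$ has mean $\xi_{(1+\eta_j)g_j}$. Therefore
$$\Theta\Big(\sum_j(1+\eta_j)g_j\Big)\le\mathbb E\Big\|\sum_j(1+\eta_j)\xi_{g_j}\Big\|_*\le\Theta(g)+\sum_j\eta_j\Theta(g_j).$$
Monotonicity and subadditivity complete the proof. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 1

Pack $M\asymp h^{-d}$ cubes of side $h$ into $\mathcal C$, separated by $h$ from each other and from the boundary. Choose one point in each cube successively.

At each choice, the earlier points within distance $2Rh$ of the current cube span at most $CR^{2d}$ lines. The $vh$-neighborhood of a line covers a fraction at most $Cv^{d-1}$ of the cube. With $v=c_dR^{-2d}$, we can therefore avoid all these neighborhoods.

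Every resulting triangle with sides at most $2Rh$ has a base at least $h$ and a corresponding height at least $vh$. In Heron's formula, the product of the four factors is $16\,\mathrm{area}^2\ge4v^2h^4$, and each factor is at most $6Rh$. Each factor is thus at least $4v^2h/(6R)^3$. This proves the claim for $i\ne k$. The case $i=k$ is immediate. ∎

### B.2. Proof of Lemma 2

Let $\phi$ attain $\|\xi\|_*$. Put $\mathcal D=\{x_i^\pm:i\notin I\}$, and start with $\psi=(1-\eta)\phi$ on $\mathcal D$.

**Step (i): Chains.** A *chain* starts in $\mathcal D$, passes through one or more distinct free centers $z_i$, and may end with a point of $\mathcal D$. Its *weight* is the sum over its steps of the step length minus $2D$. Every step has positive weight. We claim that
$$\text{a chain from }w\in\mathcal D\text{ to }w'\in\mathcal D\text{ has weight at least }(1-\eta)|w-w'|.\tag{4}$$

Consider three consecutive points $y,z,y'$, and put $S=|y-z|+|z-y'|$.

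- If $S\ge Rh/2$, then $S-(1-\eta)|y-y'|\ge\eta Rh/2=KD/2\ge6D$.
- If $S<Rh/2$, move $y,y'$ to their centers. This changes $S-|y-y'|$ by at most $2D$. Lemma 1 then gives $S-|y-y'|\ge\kappa h-2D=6D$.

A chain with $m\ge2$ steps splits into $\lfloor m/2\rfloor$ pairs of consecutive steps and at most one further step. Since $6\lfloor m/2\rfloor\ge2m$, summation proves (4).

**Step (ii): Free centers.** For $i\in I$, define $\psi(z_i)$ as the minimum of $\psi(w)$ plus the weight, over all chains from $w\in\mathcal D$ to $z_i$. If $\mathcal D$ is empty, take $\psi(z_i)=0$. The shortest-path property and (4) give
$$|\psi(z_i)-\psi(y)|\le|z_i-y|-2D$$
for every $y$ in $\mathcal D$ and every other free center $y$.

Set $\psi(x_i^\pm)=\psi(z_i)$. Moving from a center to an atom changes distances by at most $D/2$, and tilting changes values by $D/2$. The slack $2D$ absorbs both changes at both ends. Within a free pair, the tilted values differ by exactly $D$. Hence every tilted function is 1-Lipschitz on the atoms. All its values lie in an interval of length $2\operatorname{diam}\mathcal C$ that does not depend on $\sigma$.

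**Step (iii): The background.** By (1), with $w$ ranging over $\operatorname{supp}\lambda$,
$$\min_w\{\phi(w)+|w-z_1|\}-\max_w\{\phi(w)-|w-z_1|\}\ge4\operatorname{diam}\mathcal C .$$
The midpoint $v$ of these two numbers satisfies $|v-\phi(w)|\le|w-z_1|-2\operatorname{diam}\mathcal C$ for all $w$.

Add a constant $c'$ to $\psi$ on the atoms so that the interval from Step (ii) is centered at $v$. Then $|c'|\le C$. Set $\psi=\phi$ on $\operatorname{supp}\lambda$. Every tilted function is now 1-Lipschitz on $\operatorname{supp}\mu^0$. Since $\xi$ vanishes on free pairs,
$$\langle\psi,\xi\rangle=\|\xi\|_*-\eta\langle\phi,\xi|_{\mathcal C}\rangle+c'\xi(\mathcal C).$$
This proves the third property. ∎

### B.3. Proof of Theorem 2

**Step (i): Priors.** Let $t=K^{-5}$. On polynomials of degree at most $K$, with the supremum norm on $[-1,1]$, consider the functional
$$p\mapsto\tfrac12\{p(t)+p(-t)\}-p(0).$$
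Markov's polynomial inequality gives $\|p''\|_\infty\le K^4\|p\|_\infty$, so the functional has norm at most $t^2K^4=K^{-6}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_+-\nu_-$ on $[-1,1]$. Both parts have the same mass $q\le K^{-6}$. Thus
$$\pi_0=\frac{\delta_0+\nu_+}{1+q},\qquad\pi_1=\frac{\frac12\delta_t+\frac12\delta_{-t}+\nu_-}{1+q}$$
have the same first $K$ moments. So do all $\pi_u=(1-u)\pi_0+u\pi_1$, $u\in[0,1]$. Note that $qD\le b$ and $tD=Kb$.

Let $\mathbb E_u$ denote expectation when the $\vartheta_i$ are i.i.d. from $\pi_u$ and the sample is drawn from $\mu^\vartheta$. Let $N_i^\pm$ count the observations at $x_i^\pm$. The likelihood relative to $\mu^0$ is
$$\prod_i(1+\vartheta_i)^{N_i^+}(1-\vartheta_i)^{N_i^-}.$$
For every $\vartheta$, the total $N_i=N_i^++N_i^-$ is $\mathrm{Bin}(n,2/n)$. Hence $\max_iN_i<K$ except with probability at most $M2^K/K!\le n^{-2}$.

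On the event $\max_iN_i<K$, the likelihood has degree at most $K$ in each coordinate, even after multiplication by one $\vartheta_i$. Consequently, the marginal laws of the sample for different $u$ are within $n^{-2}$ in total variation. Also, for any function $G$ of the sample with $|G|\le1$,
$$|\mathbb E_1[\vartheta_iG]|\le|\mathbb E_0[\vartheta_iG]|+2n^{-2}\le q+2n^{-2}.\tag{5}$$

**Step (ii): Separation.** The triangle inequality gives
$$\mathbb E_0W_1(\mu_n,\mu^\vartheta)\le\mathbb E_0\|\xi\|_*+MqD/n.\tag{6}$$
For the lower bound, use Lemma 2 with $\sigma_i$ the sign of $\vartheta_i$. Put $G_i=\{\psi(x_i^+)-\psi(x_i^-)\}/D$. This is a function of the sample, satisfies $|G_i|\le1$, and vanishes for $i\in I$. Duality gives
$$W_1(\mu_n,\mu^\vartheta)\ge\langle\psi,\xi\rangle+\frac Dn\sum_{i\in I}|\vartheta_i|+\frac Dn\sum_i\vartheta_iG_i.\tag{7}$$
Since $\Pr(N_i=2)\to2e^{-2}$,
$$\mathbb E_1\big[|\vartheta_i|\mathbf 1\{i\in I\}\big]\ge\frac t{1+q}\cdot\Pr(N_i=2)\cdot\frac{1-t^2}2\ge\frac t{10}.$$

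The number of observations in $\mathcal C$ is $\mathrm{Bin}(n,2M/n)$. Lemma 6(c) and $\|\mu^\vartheta-\mu^0\|_*\le MD/n$ give
$$\mathbb E_1\big\|\xi|_{\mathcal C}\big\|_*\le\frac{CM^{1-1/d}+MD}n\le\frac{CMh}n,\qquad \mathbb E_1|\xi(\mathcal C)|\le\frac{\sqrt{2M}}n .$$
We have $\eta h=b$. We also have $b\sqrt M\to\infty$, because $d\ge3$ and $h/b$ is polylogarithmic. Lemma 2 therefore gives
$$\mathbb E_1\langle\psi,\xi\rangle\ge\mathbb E_1\|\xi\|_*-CbM/n.$$
The expectations of $\|\xi\|_*$ under the two priors differ by at most $\sqrt d\,n^{-2}$. Combining this with (5)–(7),
$$\mathbb E_1\theta_n(\mu^\vartheta)-\mathbb E_0\theta_n(\mu^\vartheta)\ge(K/10-C)\,bM/n .$$

By Lemma 6(b), smoothing changes $\theta_n$ by at most $4bM/n$. Put $\bar\theta(u)=\mathbb E_u\theta_n(\widetilde\mu^\vartheta)$ and $\gamma=bM/(20n)$. Then
$$\bar\theta(1)-\bar\theta(0)\ge K\gamma .$$
A sample from $\widetilde\mu^\vartheta$ is obtained from a sample from $\mu^\vartheta$ by a randomization that does not depend on $\vartheta$. The total variation bound therefore persists after smoothing.

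**Step (iii): Many hypotheses.** By continuity, choose $u_1,\dots,u_K$ with $\bar\theta(u_j)=\bar\theta(0)+j\gamma$. The open intervals $U_j$ of radius $\gamma/2$ around these values are disjoint.

Fix $\widehat L$, applied to the smoothed sample. Under the prior $\pi_0$, some $U_j$ has expected $\widehat L$-mass at most $1/K$. Under $\pi_{u_j}$, its expected mass is then at most $1/K+n^{-2}$.

Changing one $\vartheta_i$ changes $\theta_n(\widetilde\mu^\vartheta)$ by at most $4D/n$. By Efron–Stein, its prior variance is at most $8MD^2/n^2=o(\gamma^2)$. So with prior probability $1-o(1)$, the interval of radius $\gamma/4$ around it lies in $U_j$.

Since $b^{1-d}/n=\varepsilon_n$ and $M\asymp h^{-d}$, there is $C_0(d)$ such that $\gamma/4\ge2\omega_n$ for large $n$. We conclude that
$$\sup_{\widehat L}\inf_\vartheta\ \mathbb E\,\widehat L\big([\theta_n(\widetilde\mu^\vartheta)-2\omega_n,\ \theta_n(\widetilde\mu^\vartheta)+2\omega_n]\big)\to0,\tag{8}$$
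where the sample is drawn from $\widetilde\mu^\vartheta$.

Take for $\lambda$ the bump of mass one and radius $1/100$ centered at $(\frac14,\frac12,\dots,\frac12)$. The other bumps have mass at most $2/n=2b^{s+d}$ and disjoint supports. Lemma 7 gives $\widetilde\mu^\vartheta\in\mathcal F$, which proves (a).

**Step (iv): A fixed density.** Choose cubes $\mathcal C_k$ centered at $(1-2^{-k},\frac12,\dots,\frac12)$, with sides less than $2^{-k-1}$. Each center lies outside the convex hull of $\operatorname{supp}\lambda$ and the earlier cubes. We can thus make $\mathcal C_k$ small enough to satisfy (1) relative to their union.

Start from $\lambda^{(0)}=\lambda$. Apply (8) with background $\lambda^{(k-1)}$ and cube $\mathcal C_k$. This gives a sample size $n^{(k)}$ and a measure $\lambda^{(k)}$ for which the expected mass in (8), for $\widehat L_{n^{(k)}}$, is at most $1/k$.

The total variation distance between successive measures is $2M/n$, which tends to zero. By taking the sample sizes sufficiently large, we make $\lambda^{(k)}$ converge to a measure $\mu$ with $\mathrm{TV}(\mu,\lambda^{(k)})\le(n^{(k)})^{-2}$. The limit is a sum of disjoint bumps whose masses have only decreased, so $\mu\in\mathcal F$.

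At $n=n^{(k)}$, replacing $\lambda^{(k)}$ by $\mu$ changes the sample law by at most $1/n$ in total variation. It changes $\theta_n$ by at most $2\sqrt d\,n^{-2}\le\omega_n$. This proves (b). ∎

### B.4. Proof of Lemma 3

Let $\lambda_1,\lambda_2$ be bumps in $\mathcal X$ of mass one and radius $1/100$, with centers at distance $1/2$. Put $\lambda^u=(\frac12+u)\lambda_1+(\frac12-u)\lambda_2$. For a fixed sample, let $\widehat u=\mu_n(\operatorname{supp}\lambda_1)-\frac12$ and $w(u)=W_1(\mu_n,\lambda^u)$. We claim that
$$0.44\,|u-\widehat u|\le w(u)-w(\widehat u)\le0.52\,|u-\widehat u| .$$
The upper bound is the triangle inequality.

For the lower bound, take an optimal potential at $\widehat u$. The measure $\lambda^{\widehat u}-\mu_n$ has mass zero on each support, so we may add separate constants there. Normalize both parts to have values in $[0,0.02]$, and then add $0.46\operatorname{sign}(u-\widehat u)$ to the first. The result is 1-Lipschitz, and testing it against $\lambda^u-\mu_n$ gives the claim.

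Take $u=2/\sqrt n$. On the event $|\widehat u|\le1/(2\sqrt n)$, we obtain $w(u)-w(0)\ge0.4/\sqrt n$. Under $\lambda^0$, this event has probability bounded away from zero. On the event, the likelihood ratio
$$(1+2u)^{n(1/2+\widehat u)}(1-2u)^{n(1/2-\widehat u)}$$
is also bounded away from zero. The sum of the risks at $\lambda^0$ and $\lambda^u$ is therefore at least $c/\sqrt n$. ∎

### B.5. Proof of Lemma 4

Write $\ell=\ell_Q$. Each generation of cubes has total volume one, and there are $O(\log n)$ generations. Recall that $n^{-1}\le r^{s+d}$.

By orthogonality,
$$\langle u-\Pi u,\widehat f-f\rangle=\sum_{Q\in\mathcal Q\setminus\mathcal G}\langle\Delta_Qu,\Delta_Q(\widehat f-f)\rangle-\langle u-P_Ju,f-P_Jf\rangle .$$
The last term is $O(r^{s+1})$. Each summand is at most $C|Q|\ell e_Q$ in absolute value. By (2), (3) and $s\le d-2$,
$$\ell e_Q\lesssim n^{-1/2}\ell^{1+(s-d)/2}\le r^{s+1}.$$
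This proves the first bound.

For the second, Cauchy–Schwarz gives
$$|\langle\Pi u,\widehat f-f\rangle|\le C\sum_{Q\in\mathcal G}|Q|\,\ell\,\mathsf a_Q(u)\,e_Q\le C\|u\|_{\mathcal G}\Big(\sum_{Q\in\mathcal G}|Q|\frac{n^{1/d}\ell^2e_Q^2}{\tau_Q^{1-1/d}}\Big)^{1/2}.$$
Apply $\min(x,y)\le x^{1/d}y^{1-1/d}$ to the square of (3). The factor $\tau_Q$ cancels:
$$\frac{n^{1/d}\ell^2e_Q^2}{\tau_Q^{1-1/d}}\lesssim n^{-(1-2/d)}\ell^{\,3-d+2s/d}.$$
The exponent of $\ell$ is at most $-(d-1)(d-4)/d\le0$. The right side is thus at most
$$r^{(s+d)(1-2/d)+3-d+2s/d}=r^{s+1}.$$

Finally, each point lies in $O(\log n)$ cubes. By (2) and $\tau_Q\le C$,
$$\int(\Pi u)^2d\mu\lesssim\sum_{Q\in\mathcal G}|Q|\tau_Q\ell^2\mathsf a_Q(u)^2\le Cn^{1/d}\|u\|_{\mathcal G}^2 .\qquad∎$$

### B.6. Proof of Lemma 5

**Step (i): The gap as an integral.** The observations are almost surely distinct. Given an optimal potential $\phi$, put
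$$\phi_m(x)=\min_{i\le m}\{\phi(X_i)+|x-X_i|\}.$$
This function dominates $\phi$ and agrees with it at the observations, so it is also optimal.

Let $V_i\subset\mathcal X$ be the set where $i$ attains the minimum. These sets are closed and star-shaped about $X_i$. Their overlaps are null, since level sets of $|x-X_i|-|x-X_j|$ are null for $d\ge2$. By complementary slackness, an optimal plan sends $V_i$ to $X_i$. Hence
$$\Gamma_m(\psi)=\sum_i\int_{V_i}\{|x-X_i|-\psi(x)+\psi(X_i)\}f(x)\,dx .$$

Use polar coordinates $x=X_i+ve$ with $0\le v\le R_i(e)$ on $V_i$. There $\nabla\phi_m=e$ almost everywhere. Put $u=\psi-\phi_m$. For almost every $e$, the expression in braces equals
$$\int_0^v\{1-e\cdot\nabla\psi(X_i+v'e)\}\,dv'\ge\frac12\int_0^v|\nabla u(X_i+v'e)|^2dv' .$$
Fubini's theorem and $v^{d-1}\ge(v')^{d-1}$ give
$$\Gamma_m(\psi)\ge\frac12\int\varsigma\,|\nabla u|^2dx,\qquad\text{where}\quad\varsigma(X_i+ve)=\int_v^{R_i(e)}f(X_i+v'e)\,dv'.\tag{9}$$

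**Step (ii): Few points lie near the end of a ray.** Fix $Q\in\mathcal G$. For $x=X_i+ve\in Q$, define
$$\zeta(x)=\min\{R_i(e)-v,\ \operatorname{dist}(x,\partial Q)\},\qquad\varrho(x)=\operatorname{dist}(x,\partial Q\cup\{X_1,\dots,X_m\}).$$
By (2), $\varsigma\ge c\tau_Q\zeta$ on $Q$. We claim that
$$\int_Q\frac{dx}{\zeta+1/n}\le C\log n\int_Q\frac{dx}{\varrho+1/n}.\tag{10}$$

Where $R_i(e)-v\ge\varrho(x)/4$, we have $\zeta\ge\varrho/4$, so this part satisfies (10).

Suppose a ray contains a point $x\in Q$ with $R_i(e)-v<\varrho(x)/4$. Write $R'=R_i(e)$, and let $z=X_i+R'e$ be its endpoint. Then $z\in Q$ and $\varrho(z)\ge\frac34\varrho(x)$. All such points of the ray thus lie in its final segment $S$ of length $\varrho(z)/3$.

Since $\varrho(z)\le\min\{R',\operatorname{dist}(z,\partial Q)\}$, this segment lies in $Q$. On it, $v\in[\frac23R',R']$, $\zeta=R'-v$ and $\varrho\le\frac43\varrho(z)$. With $y=n\varrho(z)\le n$, we get
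$$\int_S\frac{v^{d-1}dv}{\zeta+1/n}\le(R')^{d-1}\log(1+y/3),\qquad
\int_S\frac{v^{d-1}dv}{\varrho+1/n}\ge c\,(R')^{d-1}\frac y{4y+3}.$$
The first integral is at most $C\log n$ times the second. Integrating over $e$ and summing over $i$ proves (10).

Let $N$ be the number of observations in $Q$. The set of points within distance $v$ of these observations has volume at most $CNv^d$. Observations outside $Q$ are no closer than $\partial Q$. Therefore
$$\int_Q\frac{dx}{\varrho+1/n}\le C\ell_Q^{d-1}\log n+\int_0^\infty\frac{\min\{|Q|,CNv^d\}}{v^2}\,dv\le C\ell_Q^{d-1}(\log n+N^{1/d}).$$
On $\mathcal E$, we have $N\le2n\tau_Q|Q|$ and $n\tau_Q|Q|\ge1$. So the left side of (10) is $\lesssim|Q|(n\tau_Q)^{1/d}$.

**Step (iii): Summation.** By Cauchy–Schwarz and $|\nabla u|\le2$,
$$|Q|^2\mathsf a_Q(u)^2\le\int_Q(\zeta+1/n)|\nabla u|^2\int_Q\frac{dx}{\zeta+1/n}\lesssim\Big(\frac1{\tau_Q}\int_Q\varsigma|\nabla u|^2+\frac{|Q|}n\Big)|Q|(n\tau_Q)^{1/d}.$$
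Multiply by $n^{-1/d}\tau_Q^{1-1/d}/|Q|$, sum over the $O(\log n)$ generations, and apply (9). ∎

### B.7. Proof of Theorem 3

The estimators, the gaps and the functions $\Pi\psi_k$ are bounded by $C\log n$ on the whole sample space. Thus $\mathcal E^c$ makes a negligible contribution to every expectation below.

**The case $d\ge4$.** Put $u=\phi_{n_k}-\psi_k$. The optimality of $\psi_k$ and Lemmas 4 and 5 give, on $\mathcal E$,
$$\Gamma_{n_k}(\psi_k)=\langle u,\mu-\mu_{n_k}\rangle\le\langle u,f-\widehat f\rangle\lesssim\varepsilon+\sqrt{\varepsilon\{\Gamma_{n_k}(\psi_k)+n^{-1}\}} .$$
Hence $\mathbb E\Gamma_{n_k}(\psi_k)\lesssim\varepsilon$.

The last $m_k$ observations are independent of $\psi_k$. Writing $\theta_m=\theta_m(\mu)$ and using Lemma 6(a), we obtain
$$\mathbb E\Gamma_n(\psi_k)=\theta_n-\frac{n_k}n\{\theta_{n_k}-\mathbb E\Gamma_{n_k}(\psi_k)\}\le\frac{m_k}n\theta_{n_k}+\mathbb E\Gamma_{n_k}(\psi_k)\lesssim2^{-k}n^{-1/d}.\tag{11}$$
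The last step uses $\varepsilon\le2^{-k}n^{-1/d}$ for $k\le L$.

Let $u_k=\psi_k-\psi_{k-1}$. For $k\ge2$, compare both potentials with $\phi_n$. Lemma 5, (11) and the third bound of Lemma 4 give
$$\mathbb E\int(\Pi u_k)^2d\mu\lesssim2^{-k}.$$
For $k=1$, this holds by boundedness. The function $\Pi u_k$ depends only on the first $n_k$ observations, so
$$\mathbb E\langle\Pi u_k,\nu_k-\mu\rangle^2\le m_k^{-1}\,\mathbb E\int(\Pi u_k)^2d\mu\lesssim n^{-1}.$$

Telescoping gives the identity
$$\widehat T-W_n=-\Gamma_n(\psi_L)+\langle\psi_L-\Pi\psi_L,\widehat f-f\rangle+\sum_{k=1}^L\langle\Pi u_k,\nu_k-\mu\rangle .$$
The first two terms have expected absolute value $\lesssim\varepsilon$, by (11) and Lemma 4. The sum has $O(\log n)$ terms and contributes $\lesssim n^{-1/2}\le\varepsilon$.

**The case $d=3$.** Work on $\mathcal E$. Put $\rho=r^s$, $F=f(x)+\rho$ and $\beta=s/(2s+3)\le1/3$. For $Q\ni x$, Lemma 8 gives $\tau_Q\le C\{f(x)+\ell_Q^s\}$.

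If $\ell_Q^s>F$, then (3) gives $e_Q\lesssim(\ell_Q^{s-3}/n)^{1/2}\le\rho$. Otherwise,
$$e_Q\lesssim\min\{\ell_Q^s,(F/(n\ell_Q^3))^{1/2}\}\le(F/n)^\beta\le F^\beta\rho^{1-\beta}\le F^{1/3}\rho^{2/3}.$$
Summing over generations yields
$$|\widehat f_+-f|\lesssim\rho^{2/3}(f+\rho)^{1/3}.\tag{12}$$

Let $g=\min(f,\widehat f_+)$ and $g'=\max(f,\widehat f_+)$. Both $\Theta(f)$ and $\Theta(\widehat f_+)$ lie between $\Theta(g)$ and $\Theta(g')$.

Consider the sets $H_j=\{2^j\rho<f\le2^{j+1}\rho\}$, of which $O(\log n)$ are nonempty for $j\ge0$. By (12), there is $j_0\ge0$ with $2^{j_0}\lesssim1$ such that:

- on $H_j$ with $j\ge j_0$, we have $g\ge f/2$ and $g'\le(1+\eta_j)g$, where $\eta_j\lesssim2^{-2j/3}$;
- on $\{f\le2^{j_0}\rho\}$, we have $g'-g\lesssim\rho$.

Lemma 6(c) gives $\Theta(g1_{H_j})\le Cn^{-1/3}(2^j\rho)^{2/3}$, and bounds the contribution of the last set by $\lesssim n^{-1/3}\rho^{2/3}$. Lemma 9 now yields
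$$|\Theta(\widehat f_+)-\Theta(f)|\lesssim n^{-1/3}\rho^{2/3}\le r^{s+1}.$$

Couple the sample with a Poisson sample by adding or deleting observations. This shows $|\Theta(f)-\theta_n(\mu)|\le\sqrt{d/n}$. Lemma 6(b) and $n^{-1/2}\le\varepsilon$ finish the proof. ∎

### B.8. Proof of Theorem 1 and the Corollaries

For $s\le d-2$, Theorem 3 gives the upper bound. For $s>d-2$, the definition of the class gives $\mathcal F(s,B)\subset\mathcal F(d-2,B')$ for some $B'$. We then apply Theorem 3 with smoothness $d-2$.

For $s\ge d-2$, Lemma 3 gives the lower bound. For $s<d-2$, we have $\omega_n\sqrt n\to\infty$. Lemma 6(b) then gives, uniformly in $\mu$,
$$\Pr\{|W_n-\theta_n(\mu)|\le\omega_n/2\}\to1.\tag{13}$$
Theorem 2(a), applied to $\widehat L=\delta_{\widehat T}$, yields $\mathcal R_n\ge\omega_n/4$.

For $s\le d-2$, Lemma 6(b) shows that $\widehat T$ and $\delta_{\widehat T}$ attain the stated rate for the mean and the law. Theorem 2(a) gives the lower bound for the mean. The Wasserstein distance between two laws dominates the difference of their means, so the same bound holds for the law. This proves Theorem 1.

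For any interval $U$ and probability measures $L,L'$, we have $2d_K(L,L')\ge|L(U)-L'(U)|$. Take $U=J_n(\mu)$. Theorem 2 and (13) give both lower bounds in Corollary 1. The deterministic estimator $\frac12\delta_{-1}+\frac12\delta_{d+1}$ has distance exactly $1/2$ from every $L_n(\mu)$, which proves the limit.

The first part of Corollary 2 follows from Theorem 1 and Markov's inequality. For the second, apply Theorem 2(a) to the point mass at the midpoint of the interval, or at zero if the interval is empty or unbounded. By (13), for some $\mu$ this point is farther than $\omega_n/2$ from $W_n$ with probability $1-o(1)$. On that event, the interval can cover $W_n$ only if its length is at least $\omega_n$. ∎

## References

- Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.
- Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. *Ann. Statist.* 46.
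- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Cohen, S. N., Tegnér, M. and Wiesel, J. (2019). Bounding quantiles of Wasserstein distance between true and empirical measure. arXiv:1907.02006.
- del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.
- Evans, L. C. and Gangbo, W. (1999). Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* 137.
- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Hallin, M., Mordant, G. and Segers, J. (2021). Multivariate goodness-of-fit tests based on Wasserstein distance. *Electron. J. Stat.* 15.
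- Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48.
- Imaizumi, M., Ota, H. and Hamaguchi, T. (2019). Hypothesis test and confidence analysis with Wasserstein distance on general dimension. arXiv:1910.07773.
- Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Leung, P. K., Okada, R. and Wong, S. L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.
- Liang, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.
- Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
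- Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- Papp, T. P. and Sherlock, C. (2022). Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.
- Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* 44.
- Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* 196.
- Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. Ser. B* 80.
- Vacher, A. and Vialard, F.-X. (2021). Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation. arXiv:2112.07275.
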